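\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\Th}{T^{\rm high}}

\begin{document}

\title{A short proof of the optimal smoothing factor of stiffness-based Braess-Sarazin relaxation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stiffness-based Braess-Sarazin relaxation is a multigrid smoother for the saddle-point systems of elliptic distributed control. Y.~He showed by local Fourier analysis that its optimal smoothing factor is $\frac13$, attained at the damping parameter $\frac34$. The setting is that of bilinear elements on a uniform two-dimensional grid, standard coarsening and exact Schur complement solves. The result rests on the extreme values of a trigonometric polynomial over the high frequencies, which are quoted from earlier work. We give a self-contained proof that uses no derivatives and no subdivision of the frequency domain. Up to a constant, the polynomial is a product of three numbers that are at least $1$ and add up to $6$, and such a product lies between $4$ and $8$. The same idea gives the optimal smoothing factor of the analogous, suitably scaled, scheme in every dimension $d\ge2$.
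\end{abstract}

\section{Introduction}\label{sec:intro}

This paper concerns the distributed control problem \cite{RDW}
\begin{equation}\label{eq:control}
\min_{u,f}\ \frac12\|u-\hat u\|_{L^2(\Omega)}^2+\beta\|f\|_{L^2(\Omega)}^2
\quad\text{subject to}\quad
-\triangle u=f\ \text{ in }\Omega,\qquad u=g\ \text{ on }\partial\Omega .
\end{equation}
Here $\Omega\subset\mathbb R^2$, $u$ is the state, $f$ is the control, $\hat u$ is a given target and $\beta>0$.

A finite element discretization turns \eqref{eq:control} into a saddle-point system. For its multigrid solution, He \cite{He} proposed a variant of Braess-Sarazin relaxation (BSR) \cite{BS} in which the five-point Laplacian $A_{fd}$ stands in for the inverse of the mass matrix $M$. The main result, \cite[Theorem 3.1]{He}, is obtained by local Fourier analysis (LFA). It says that for bilinear elements on a uniform grid, with standard coarsening, the exact version of this scheme has optimal smoothing factor $\frac13$.

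A $3\times3$ determinant reduces the theorem to a scalar statement, which carries the difficulty: over the high frequencies, the symbol of $A_{fd}M$ has minimum $\frac89$ and maximum $\frac{16}9$. In \cite{He}, this range and the resulting scalar smoothing factor are quoted as two lemmas from Greif and He \cite{GH}. The range is also quoted in \cite{HeStokes,HL}. In the arXiv version of \cite{GH}, the one we have consulted, it is asserted without details in the proof of Theorem~3.4. The similar Theorems~3.3 and~3.7 there are proved by finding stationary points and then examining the boundary piece by piece. The same method is applied to the present symbol in \cite[Theorem 2.1]{GHnote}, but over all frequencies, so it yields only the upper end of the range.

The closest full derivation that we know is due to He, Liu and Wang \cite[Appendix A]{HLW}, who treat a family of nine-point stencils containing $M$. They split the high-frequency region into two triangles, bound the symbol on each triangle from both sides by polynomials in $\cos\theta_1+\cos\theta_2$, and optimize these four polynomials.

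Our contribution is to replace this optimization by one chain of inequalities. The symbol of $M$ has two factors, and we put the symbol of $A_{fd}$ on an equal footing with them as a third. Once normalized, the three factors have a constant sum, and at a high frequency each is at least $1$. The maximum then follows from the arithmetic-geometric mean (AM-GM) inequality, and the minimum from multiplying out. Both inequalities are classical. Their two-variable forms are already used in \cite{HLW} to eliminate $\cos\theta_1\cos\theta_2$; with the third factor included, nothing remains to be optimized. The determinant step is that of \cite{He}, and the balancing of the two extreme modes is standard \cite{TOS}. We write both out, so that AM-GM is the only result quoted in the proof of the main theorem.

Section~\ref{sec:disc} describes the discrete system and the smoother. Section~\ref{sec:smooth} proves He's theorem and then, separately, extends it to higher dimensions. Section~\ref{sec:concl} concludes.

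\section{Discretization and relaxation}\label{sec:disc}

Let $M$ and $K$ be the mass and stiffness matrices of bilinear ($Q_1$) elements on a uniform grid of size $h$. With the unknowns ordered as control, state and multiplier, the discrete optimality conditions of \eqref{eq:control} form a linear system $\mathcal Lw=q$ \cite{RDW}, where
\begin{equation}\label{eq:L}
\mathcal L=\begin{pmatrix}A&B^T\\B&0\end{pmatrix},\qquad
A=\begin{pmatrix}2\beta M&0\\0&M\end{pmatrix},\qquad
B=\begin{pmatrix}-M&K\end{pmatrix}.
\end{equation}
One step of stiffness-based BSR \cite{He} replaces $w$ by $w+\omega\mathcal K^{-1}(q-\mathcal Lw)$, where $\omega\in\mathbb R$ and
\begin{equation}\label{eq:K}
\mathcal K=\begin{pmatrix}C&B^T\\B&0\end{pmatrix},\qquad
C^{-1}=\begin{pmatrix}\frac1{2\beta}A_{fd}&0\\0&A_{fd}\end{pmatrix}.
\end{equation}
As in \cite[Theorem 3.1]{He}, the relaxation is \emph{exact}: the system with matrix $\mathcal K$ is solved without further approximation. Each step therefore multiplies the error by
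\[
\mathcal S=I-\omega\mathcal K^{-1}\mathcal L .
\]

\section{Smoothing analysis}\label{sec:smooth}

We use the usual conventions of LFA \cite{TOS}. An operator with constant stencil $[s_{\boldsymbol\kappa}]$ on the infinite grid has the symbol $\sum_{\boldsymbol\kappa}s_{\boldsymbol\kappa}e^{\imath\bt\cdot\boldsymbol\kappa}$. Symbols are marked by a tilde, and those of block operators are formed block by block. Under standard coarsening, the set of high frequencies is
\[
\Th=\left[-\tfrac\pi2,\tfrac{3\pi}2\right)^2\setminus\left[-\tfrac\pi2,\tfrac\pi2\right)^2 .
\]
Every $\bt\in\Th$ has a component with nonpositive cosine, so
\begin{equation}\label{eq:high}
\cos\theta_1+\cos\theta_2\le1\qquad\text{on }\Th .
\end{equation}

\begin{definition}
With $\rho$ denoting the spectral radius, the smoothing factor and the optimal smoothing factor of $\mathcal S$ are
\[
\mu_{\rm loc}(\omega)=\max_{\bt\in\Th}\rho\big(\widetilde{\mathcal S}(\omega,\bt)\big),
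\qquad
\mu_{\rm opt}=\min_{\omega\in\mathbb R}\mu_{\rm loc}(\omega).
\]
\end{definition}

\subsection{Fourier representation of the operators}

The three stencils are
\[
M=\frac{h^2}{36}\begin{bmatrix}1&4&1\\4&16&4\\1&4&1\end{bmatrix},\quad
A_{fd}=\frac1{h^2}\begin{bmatrix}&-1&\\-1&4&-1\\&-1&\end{bmatrix},\quad
K=\frac13\begin{bmatrix}-1&-1&-1\\-1&8&-1\\-1&-1&-1\end{bmatrix}.
\]
The first two have the symbols
\[
\widetilde M=\frac{h^2}9(2+\cos\theta_1)(2+\cos\theta_2),\qquad
\widetilde A_{fd}=\frac2{h^2}(2-\cos\theta_1-\cos\theta_2),
\]
which are positive on $\Th$. Write $a=\widetilde M$, $\hat a=1/\widetilde A_{fd}$ and $b=\widetilde K$. Of $b$ we need only that it is real, which holds because the stencil of $K$ is symmetric. Finally, put
\begin{equation}\label{eq:r}
r(\bt)=\frac a{\hat a}=\frac29\,(2+\cos\theta_1)(2+\cos\theta_2)(2-\cos\theta_1-\cos\theta_2).
\end{equation}

\subsection{LFA for exact Braess-Sarazin relaxation}\label{subsec:main}

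Let $\bt\in\Th$. The matrix $\widetilde{\mathcal K}$ is invertible, since its determinant is $-\hat a(a^2+2\beta b^2)\neq0$. With $s=a-\lambda\hat a$ and $t=1-\lambda$, we have, as in \cite{He},
\begin{equation}\label{eq:det}
\det\big(\widetilde{\mathcal L}-\lambda\widetilde{\mathcal K}\big)
=\det\begin{pmatrix}2\beta s&0&-at\\0&s&bt\\-at&bt&0\end{pmatrix}
=-(a^2+2\beta b^2)\,s\,t^2 .
\end{equation}
Hence $\widetilde{\mathcal K}^{-1}\widetilde{\mathcal L}$ has the eigenvalues $1$, $1$ and $r(\bt)$.

\begin{lemma}\label{lem:range}
For every $\bt\in\Th$,
\[
\tfrac89=r(\pi,\pi)\ \le\ r(\bt)\ \le\ r\big(\tfrac\pi2,\tfrac\pi2\big)=\tfrac{16}9 .
\]
\end{lemma}

\begin{proof}
The numbers $x=1+\cos\theta_1$, $y=1+\cos\theta_2$ and $z=1-\cos\theta_1-\cos\theta_2$ add up to $3$ and are nonnegative, the last by \eqref{eq:high}. Multiplying out for the first inequality, and applying AM-GM for the second, we get
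\begin{equation}\label{eq:key}
4=1+x+y+z\ \le\ (1+x)(1+y)(1+z)\ \le\ \Big(1+\frac{x+y+z}3\Big)^3=8 .
\end{equation}
By \eqref{eq:r}, the product in the middle is $\frac92r(\bt)$. It equals $1\cdot1\cdot4$ at $(\pi,\pi)$ and $2\cdot2\cdot2$ at $(\frac\pi2,\frac\pi2)$.
\end{proof}

We can now prove \cite[Theorem 3.1]{He}, together with the uniqueness of the optimal parameter.

\begin{theorem}\label{thm:main}
For all $\beta>0$ and $h>0$, exact stiffness-based BSR \eqref{eq:K} for the two-dimensional system \eqref{eq:L}, with standard coarsening, satisfies
\[
\mu_{\rm opt}=\min_{\omega\in\mathbb R}\ \max_{\bt\in\Th}\rho\big(\widetilde{\mathcal S}(\omega,\bt)\big)=\frac13 ,
\]
and $\omega=\frac34$ is the only minimizer.
\end{theorem}

\begin{proof}
By \eqref{eq:det}, the eigenvalues of $\widetilde{\mathcal S}$ are $1-\omega$ (twice) and $1-\omega r(\bt)$. For $\omega=\frac34$ the first is $\frac14$, and by Lemma~\ref{lem:range} the second lies in $[-\frac13,\frac13]$. It reaches the endpoints at $(\pi,\pi)$ and $(\frac\pi2,\frac\pi2)$, which both belong to $\Th$. Thus $\mu_{\rm loc}(\frac34)=\frac13$. If $\omega<\frac34$, then $(\pi,\pi)$ gives the eigenvalue $1-\frac89\omega>\frac13$. If $\omega>\frac34$, then $(\frac\pi2,\frac\pi2)$ gives the eigenvalue $1-\frac{16}9\omega<-\frac13$.
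\end{proof}

This completes the proof of the main theorem. The rest of the section records two by-products.

\begin{remark}
He also allows $C$ in $\mathcal K$ to be replaced by $\alpha C$ with $\alpha>0$, and notes that this does not improve the optimum \cite[Remark 3.1]{He}. The change replaces $r$ by $r/\alpha$. By the proof above, $\mu_{\rm loc}\ge\frac13$ still holds, with equality if and only if $\omega/\alpha=\frac34$ and $|1-\omega|\le\frac13$. The optimal pairs are therefore exactly those with $\frac89\le\alpha\le\frac{16}9$ and $\omega=\frac34\alpha$.
\end{remark}

\subsection{LFA in higher dimensions}

On a uniform grid in dimension $d\ge2$, let $M$ and $K$ in \eqref{eq:L} come from multilinear elements. In \eqref{eq:K}, let $A_{fd}$ be $h^{2-d}$ times the $(2d+1)$-point discretization of $-\triangle$; this scaling makes $r$ independent of $h$. Define $\Th$ as before, with the exponent $d$ in place of $2$. Then $\widetilde M=(h/3)^d\prod_i(2+\cos\theta_i)$, the symbol $b$ is still real, and \eqref{eq:det} is unchanged, with
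\[
r=\frac a{\hat a}=\frac2{3^d}\,p_0p_1\cdots p_d,\qquad
p_0=d-\sum_{i=1}^d\cos\theta_i,\qquad p_i=2+\cos\theta_i\quad(1\le i\le d).
\]

\begin{theorem}\label{thm:d}
Let $d\ge2$ and $m=3-\frac2d$. For all $\beta>0$ and $h>0$, the exact scheme just described, with standard coarsening, has
\[
\mu_{\rm opt}=\frac{m^d-d}{m^d+d},\qquad\text{attained only at}\qquad
\omega_*=\frac{3^d}{2(m^d+d)} .
\]
\end{theorem}

\begin{proof}
Let $\bt\in\Th$ and $P=p_0p_1\cdots p_d$. By symmetry we may assume $\cos\theta_1\le0$. Then $p_1\le2$, all $d+1$ factors are at least $1$, and their sum is $3d$. Multiplying out as in \eqref{eq:key} gives
\[
P\ge1+\sum_{i=0}^d(p_i-1)=2d,
\]
with equality at $(\pi,\dots,\pi)$.

Next, replace the factor $p_1$ by $\frac m2p_1$. Since $m\ge2$, the sum of the factors becomes
\[
3d+\big(\tfrac m2-1\big)p_1\le3d+m-2=(d+1)m .
\]
By AM-GM, $\frac m2P\le m^{d+1}$, that is, $P\le2m^d$. Equality holds when $\theta_1=\frac\pi2$ and $\cos\theta_i=1-\frac2d$ for $i\ge2$.

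The extreme values of $r$ on $\Th$ are thus $r_-=4d/3^d$ and $r_+=4m^d/3^d$. We have $r_-<1$ because $d\ge2$, and $r_+=4(1-\frac2{3d})^d\ge\frac43$ by Bernoulli's inequality. So the eigenvalue $1$ also lies in $[r_-,r_+]$, and
\[
\mu_{\rm loc}(\omega)=\max\{|1-\omega r_-|,\,|1-\omega r_+|\}.
\]
At $\omega_*=2/(r_-+r_+)$, both $1-\omega r_-$ and $\omega r_+-1$ equal $(r_+-r_-)/(r_++r_-)$, which is the stated value. The first is larger for $\omega<\omega_*$, and the second is larger for $\omega>\omega_*$.
\end{proof}

For $d=3$ we obtain $\mu_{\rm opt}=\frac{131}{212}$ and $\omega_*=\frac{729}{848}$. Greif and He \cite[Theorem 3.7]{GH} found these values for mass-based relaxation of the scalar three-dimensional Laplacian, by computing stationary points and checking four families of boundary faces.

\section{Conclusion}\label{sec:concl}

We have given a self-contained proof of He's theorem on exact stiffness-based Braess-Sarazin relaxation in two dimensions, in which the whole estimate over the high frequencies is the single line \eqref{eq:key}. That line also explains the constant. The product of the three factors is largest when they are equal and smallest when two of them are $1$. These extremes are in the ratio $2:1$, which gives the smoothing factor $(2-1)/(2+1)=\frac13$. Like the original theorem, our results concern the LFA smoothing factor of the exact scheme. The two-grid convergence factor and the inexact scheme, which \cite{He} studies numerically, are not analyzed here.

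\end{document}
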